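\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{insight}{Insight}
\newtheorem{openquestion}{Open Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Tc}{T_{\mathrm{crit}}}
\newcommand{\KL}{D_{KL}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{\bf The Critical Tension of a Statistical Fiber: A Sharp Curvature-Free Threshold for Fisher Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
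\maketitle
\tableofcontents

\begin{abstract}
How much unexplained surprise can a statistical model absorb before its Fisher matrix $G_f$ becomes singular? Cheng, Niu, Tong and Yau assert that collapse occurs at a conjugate point of the vertical fiber, at the tension $\pi^2/K_{\max}$, where $K_{\max}$ bounds the sectional curvature. We show that these fibers have no conjugate points, and we replace the assertion by a sharp theorem that needs neither a curvature bound nor a finite-dimensional fiber.

Every vertical geodesic is a unique minimizer, and its tension over a unit time horizon is less than $\pi^2$. If the features give no mass to hyperplanes and the fiber admits collapse at all, the \textbf{critical tension is exactly $\pi^2$}. Under two density conditions, the largest value of $\|G_f^{-1}\|$ reachable with tension $T$ is of order $(\pi^2-T)^{-4}$. For arbitrary square-integrable features we determine the threshold within the factor $\pi^2/8$, by two bounds that are both attained. We also find a \textbf{critical dimension}: on the unit ball of $\R^d$, all pairs of centered densities with bounded logarithms are joined by vertical geodesics if and only if $d\le3$.
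\end{abstract}

\section{Introduction: The Price of a Singular Fisher Matrix}

\subsection{The Collapse Problem in Statistically Meaningful Geometry}

Consider a learner that describes a density $f$ through the means of $d$ features $s=(s_1,\dots,s_d)$. Data that these features cannot explain push $f$ in directions that leave the means unchanged. \textit{How much of this hidden motion does it take to make the Fisher matrix $G_f=\operatorname{Cov}_f(s)$ singular?}

This question is central to the Statistically Meaningful Geometry (SMG) of Cheng, Niu, Tong and Yau \cite{CNTY}. They split the centered log-likelihood ratio of environment to model into its projection $X^H$ on the centered features and a vertical deficit $X^\perp$. They call $\int\|X^\perp\|^2dt$ the \emph{Active Acausal Tension}. Assuming a finite bound $K_{\max}$ on vertical sectional curvature, their main result makes three assertions.
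\begin{enumerate}
\item \textbf{Focusing.} A vertical geodesic meets a conjugate point at length $\pi/\sqrt{K_{\max}}$, corresponding to tension $\pi^2/K_{\max}$.
\item \textbf{Collapse.} At that point the vertical metric $g_V$ degenerates and $G_f^{-1}$ blows up. This is argued for finite-dimensional fibers only.
\item \textbf{Gauge Symmetry Breaking.} The normalized deficit then becomes a new feature, and the G-entropy $\operatorname{tr}G_f$ rises by one.
\end{enumerate}
A conjugate-point capacity bound reappears in \cite[Theorem 18]{Filter}. The first two assertions are false as stated; Example~\ref{ex:five} shows this with five sample points. An improvement therefore has to correct them as well as sharpen them.

\subsection{A Threshold without Curvature}

Fix a state $f_0$, center the features at $f_0$, and let $\F$ be the fiber of positive densities with $\E_fs=0$. The \emph{normalized tension} $\mathcal E$ of a path in $\F$ is its tension when it is run in unit time. Let $\dist(p,q)^2$ be the infimum of $\mathcal E$ over paths from $p$ to $q$, and put
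\begin{equation}\label{eq:Lambda}
\Lambda(T)=\sup\{\|G_q^{-1}\|:\ q\in\F,\ \dist(f_0,q)^2\le T\},\qquad
\Tc=\inf\{T:\Lambda(T)=\infty\}.
\end{equation}
Call $\F$ \emph{collapsible} if $\|G_q^{-1}\|$ is unbounded on $\F$. Otherwise $\Tc=\infty$. Section~\ref{sec:setting} gives the precise setting.

\begin{maintheorem}
Let the sample space and the number $d\ge1$ of square-integrable features be arbitrary.
\begin{enumerate}
\item[(A)] \textbf{No focusing.} Every vertical geodesic uniquely minimizes tension between its endpoints, has no conjugate points, and satisfies $\mathcal E<\pi^2$. On a nonatomic sample space this constant is optimal at every state.
\item[(B)] \textbf{Vertical collapse.} If the features and the initial velocity are bounded, a nonconstant vertical geodesic ends at a length $\ell<\pi$, where $\essinf f_t/f_0\to0$. On a finite sample space, $\det g_V\to0$ there in exponential coordinates.
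\item[(C)] \textbf{Exact threshold.} If $\F$ is collapsible, then $\Tc\le\pi^2$. If also the law of $s$ gives no mass to any hyperplane through $0$, then
\[
\Tc=\pi^2 .
\]
For bounded features, $\F$ is collapsible exactly when $0$ is a convex combination of at most $d$ points of the support of the law of $s$.
\item[(D)] \textbf{Critical exponent.} Suppose that under $f_0$ every unit projection of $s$ has a density bounded by $M$, and that the law of $s$ dominates a positive multiple of Lebesgue measure near $0$. Then there is $c>0$ such that, for $T<\pi^2$ close to $\pi^2$,
\[
\frac{c}{(\pi^2-T)^4}\le\Lambda(T)\le\frac{4\pi^2M^2}{\cos^4(\sqrt T/2)} .
\]
The two sides have the same order, and the upper bound is asymptotically exact for standard Gaussian features.
\end{enumerate}
\end{maintheorem}

Part (B) recovers the vertical collapse of \cite{CNTY} with no curvature hypothesis.\footnote{The last display in the proof of the conjugate point theorem of \cite{CNTY} contains a product equal to $\pi^2$, which is reported as $\pi^2/K_{\max}$. That $\pi$ comes from a conjugate distance, and by (A) there is none.} Parts (C) and (D) give the price of a singular Fisher matrix. They do not say that every path paying this price collapses, and no such statement is true. We make no claim about the interpretation of these events as intelligence.

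\subsection{Relationship with Earlier Work}

The square-root picture of the Fisher--Rao metric, and the resulting lower bound on distances, are classical; see \cite{KLMP,Mielke}. Nielsen \cite{Nielsen} bounds distances of Hessian metrics by the square root of the Jeffreys divergence. That bound is accurate for nearby states but unbounded on a fiber. The upper bound in Theorem~\ref{thm:pi} is always within the factor $\pi/\sqrt8<1.111$ of the distance.

Bauer, Charon, Needham and Nishino \cite{BCNN} treat affine path constraints for the related Wasserstein--Fisher--Rao metric. They obtain measure-valued minimizers of a convex action, and they use the mixture segment as a competitor. Convexity is also the reason behind our minimality statement, which we prove with Picone's identity \cite{Hartman}. Our existence theorem asks for more than a measure-valued path, since the geodesic must consist of positive densities. Its integrability condition is analogous to conditions for attainment in maximum entropy problems \cite{BL}.

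Carrillo, Chen, Huang, Huang and Wei \cite{CCHHW} study geodesic convexity of divergences without moment constraints. Theorem~\ref{thm:sturm} proves an inequality of this kind inside a fiber. Cort\'es Oyarce and Petrache \cite{CP} show that exponential families obey no universal curvature bound. Theorem~\ref{thm:curv} concerns the complementary mixture fibers.

\subsection{Contributions and Paper Structure}
\begin{itemize}
\item \textbf{Sections 2 and 3} define the objects and prove (A).
\item \textbf{Section 4} proves a comparison inequality for relative entropy, and then (B).
\item \textbf{Section 5} proves (C) and (D), treats features with atoms, and computes $K_{\max}$.
\item \textbf{Section 6} proves existence of geodesics and locates the critical dimension.
\item \textbf{Sections 7 and 8} return to Gauge Symmetry Breaking and list what remains open.
\end{itemize}

\section{Foundational Architecture: Fibers, Tension and Vertical Geodesics}\label{sec:setting}

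\subsection{The Fiber and Its Tangent Spaces}

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space. Let $s:\Omega\to\R^d$ be measurable, with $1,s_1,\dots,s_d$ linearly independent modulo null sets, and let $L$ be their span. Let $\mathcal M$ be the set of almost everywhere positive probability densities with $\E_f|s|^2<\infty$. Each $G_f$ is then positive definite. The support $S\subset\R^d$ of the law of $s$ is the same for all $f\in\mathcal M$. When $\Omega$ is finite we discard its null points.

After a translation of $s$, the fiber through $f_0$ and its vertical spaces are
\[
\F=\{f\in\mathcal M:\E_fs=0\},\qquad \mathcal V_f=\{u\in L^2(f):\E_fu=0,\ \E_f[us]=0\}.
\]
Any point of $\F$ can serve as $f_0$. We write $\Pi_f$ for the orthogonal projection of $L^2(f)$ onto $L$, and $A(p,q)=\int\sqrt{pq}\,d\mu$ for the Hellinger affinity. For $f\in\F$ we have
\[
\Pi_fw=\E_fw+s^TG_f^{-1}\E_f[ws],\qquad\text{and we put}\qquad B_f=\sup_{y\in S}y^TG_f^{-1}y .
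\]

\subsection{Vertical Paths and Normalized Tension}

\begin{definition}[Vertical Path]
A \textbf{vertical path} is a family $(f_t)_{0\le t\le\tau}$ in $\F$ such that $\sup_t\E_{f_t}|s|^2<\infty$, the root $\psi_t=\sqrt{f_t}$ has a jointly measurable version that is absolutely continuous in $t$ for almost every $x$, and
\[
\mathcal T=4\int_0^\tau\!\!\int\dot\psi_t^2\,d\mu\,dt=\int_0^\tau\E_{f_t}[u_t^2]\,dt<\infty,\qquad u_t=\partial_t\log f_t=2\dot\psi_t/\psi_t .
\]
Its \textbf{normalized tension} is $\mathcal E=\tau\mathcal T$.
\end{definition}

When the state moves with velocity $u_t=X^\perp(t)$, the quantity $\mathcal T$ is the tension of \cite{CNTY}. Conversely, any bounded vertical velocity is the deficit produced by the environment $p_t\propto f_te^{u_t}$. Some normalization is necessary, because running a path $k$ times more slowly divides $\mathcal T$ by $k$. At constant speed $\mathcal E$ is the squared length, which is the scale on which \cite{CNTY} states its threshold.

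\begin{remark}[The Equation of Motion]
No equation of motion is written down in \cite{CNTY}. We follow its collapse argument, in which the state travels along the fiber. If the state follows $X^H$ instead, no level of tension forces collapse. Indeed, take $p\propto f_0e^u$ with $0\ne u\in\mathcal V_{f_0}$ bounded. Then $X^H=0$ and $X^\perp=u$, so the state never moves while the tension grows linearly.
\end{remark}

\subsection{The Geodesic Equation}

The map $f\mapsto2\sqrt f$ embeds $\F$ isometrically in $L^2(\mu)$, with normal space $\sqrt f\,L$. A geodesic is a curve with normal acceleration.

\begin{definition}[Vertical Geodesic]
A vertical path is a \textbf{vertical geodesic} if there are bounded measurable $a_t\in\R$ and $b_t\in\R^d$ such that, for almost every $x$, the function $t\mapsto\psi_t(x)$ has an absolutely continuous derivative and
\begin{equation}\label{eq:geo}
4\ddot\psi_t+\lambda_t\psi_t=0,\qquad\lambda_t=a_t+b_t\cdot s .
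\end{equation}
\end{definition}

\begin{lemma}[Positivity and Identification of the Multiplier]\label{lem:basic}
Along a vertical geodesic, for almost every $x$ we have $\psi_t(x)>0$ for all $t\in[0,\tau]$. The squared speed $\E_{f_t}u_t^2$ is a constant $a$, and $a_t=a$ for almost every $t$. If $s$ is bounded, then $\lambda_t=\Pi_{f_t}(u_t^2)$ for almost every $t$.
\end{lemma}

\begin{proof}
For almost every $x$, the function $\psi_\cdot(x)$ is a nonnegative solution of a linear equation and is positive at both ends. An interior zero would be a double zero, and would force the solution to vanish identically.

By \eqref{eq:geo}, $\ddot\psi_t$ is bounded in $L^2(\mu)$. Since $\mathcal T<\infty$, so is $\dot\psi_t$. Cauchy--Schwarz and Fubini therefore justify the following differentiations. The constraints give $\int\phi\psi\dot\psi\,d\mu=0$ for $\phi\in L$ and almost every $t$. Hence $\frac d{dt}\int\dot\psi^2=-\frac12\int\lambda\psi\dot\psi=0$. For bounded $\phi\in L$, one more derivative gives $4\int\phi\dot\psi^2=\int\phi\lambda\psi^2$. Take $\phi=1$, and also $\phi=s_i$ when $s$ is bounded.
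\end{proof}

\section{The Geometry of the Fiber: The $\pi^2$ Law and the Absence of Conjugate Points}

\subsection{The Exact Tension of a Mixture}

\begin{theorem}[The $\pi^2$ Law]\label{thm:pi}
For all $p,q\in\F$,
\begin{equation}\label{eq:pi}
4\arccos^2A(p,q)\le\dist(p,q)^2\le\pi^2\bigl(1-A(p,q)\bigr).
\end{equation}
The right side is less than $\pi^2$, and it is at most $\pi^2/8$ times the left side.
\end{theorem}

\begin{proof}
The curve $\psi_t$ lies on the unit sphere of $L^2(\mu)$, so its length is at least $\arccos A(p,q)$. Cauchy--Schwarz gives the lower bound.

For the upper bound take $f_t=p\cos^2t+q\sin^2t$ on $[0,\pi/2]$, which lies in $\F$. Fix $x$, and consider the plane curve $z_t=(\sqrt p\cos t,\sqrt q\sin t)$. Its modulus is $\psi_t$, and $\det(z,\dot z)=\sqrt{pq}$. Its polar angle $\vartheta$ thus satisfies $\psi^2\dot\vartheta=\sqrt{pq}$, so
\[
|\dot z|^2=\dot\psi^2+\psi^2\dot\vartheta^2=\dot\psi^2+\sqrt{pq}\,\dot\vartheta .
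\]
The angle runs from $0$ to $\pi/2$. Therefore
\[
\int_0^{\pi/2}\dot\psi^2dt=\frac\pi4(p+q)-\frac\pi2\sqrt{pq}.
\]
Integration over $\Omega$ gives $\mathcal T=2\pi(1-A)$, and so $\mathcal E=\pi^2(1-A)$. The last two claims follow from $A>0$ and $1-\cos\theta\le\theta^2/2$.
\end{proof}

Only the convexity of $\F$ was used, so \eqref{eq:pi} holds in every convex family of positive densities. The velocity of the mixture path is bounded at each interior time, so this path is driven by an actual environment.

\subsection{Minimality and Jacobi Fields}

We use Picone's identity. If $Y>0$ solves $4\ddot Y+\lambda Y=0$ on $[0,\tau]$ and $\eta\in H^1(0,\tau)$, then
\begin{equation}\label{eq:picone}
\int_0^\tau(4\dot\eta^2-\lambda\eta^2)\,dt=4\int_0^\tau Y^2\Bigl(\partial_t\frac\eta Y\Bigr)^2dt+4\Bigl[\frac{\eta^2\dot Y}{Y}\Bigr]_0^\tau .
\end{equation}
It is checked by differentiating the bracket.

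A \emph{Jacobi field} is a solution $J$ of the linearized geodesic equation and constraints,
\begin{equation}\label{eq:jacobi}
4\ddot J+\lambda J=-\phi_t\psi,\qquad\int\phi\,\psi_tJ_t\,d\mu=0\quad(\phi\in L).
\end{equation}
Here $\phi_t\in L$ has bounded measurable coefficients, $J$ has the same regularity as $\psi$, and $\sup_t\|J_t\|_{L^2(\mu)}<\infty$. On a finite sample space these are the usual Jacobi fields.

\begin{theorem}[Absence of Focusing]\label{thm:nofocus}
Let $\psi^2$ be a vertical geodesic on $[0,\tau]$.
\begin{enumerate}
\item Every other vertical path on $[0,\tau]$ with the same endpoints has larger tension. In particular $\mathcal E=\dist(f_0,f_\tau)^2<\pi^2$.
\item A Jacobi field with $J_0=J_\tau=0$ vanishes identically.
\end{enumerate}
If $\mu$ is nonatomic, there are geodesics from $f_0$ with $\mathcal E$ arbitrarily close to $\pi^2$ along which $G_f$ is constant.
\end{theorem}

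\begin{proof}
Let $\chi^2$ be a competing path. For almost every $x$, apply \eqref{eq:picone} with $Y=\psi$, first to $\eta=\chi$ and then to $\eta=\psi$, and subtract. The boundary terms cancel. Both paths lie in $\F$, so $\int\lambda_t\chi_t^2\,d\mu=a_t=\int\lambda_t\psi_t^2\,d\mu$. Integration over $\Omega$ yields
\[
\mathcal T[\chi^2]-\mathcal T[\psi^2]=4\int\!\!\int_0^\tau\psi^2\Bigl(\partial_t\frac\chi\psi\Bigr)^2dt\,d\mu .
\]
This is positive unless $\chi=\psi$. Theorem~\ref{thm:pi} completes the first claim.

For the second claim take $\eta=J$. Integration by parts and \eqref{eq:jacobi} give
\[
4\int_0^\tau\psi^2\Bigl(\partial_t\frac J\psi\Bigr)^2dt=\int_0^\tau\phi_t\psi J\,dt .
\]
The function $\phi_t\psi J$ is integrable in $(t,x)$, and its integral over $\Omega$ is zero for each $t$. Thus $J/\psi$ is constant in time, and hence zero.

Finally let $\mu$ be nonatomic and $0<\theta<\pi/2$. By Lyapunov's theorem, a finite nonatomic vector measure has convex range. Hence some set $Z$ carries the fraction $\sin^2\theta$ of each of the integrals of $f_0$, $sf_0$ and $ss^Tf_0$. The conditional densities $p=f_0(\cdot\,|Z)$ and $q=f_0(\cdot\,|Z^c)$ have feature mean $0$ and covariance $G_{f_0}$. The curve
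\[
\psi_t=\sin(\theta+t/2)\sqrt p+\cos(\theta+t/2)\sqrt q,\qquad0\le t<\pi-2\theta,
\]
starts at $\sqrt{f_0}$ and solves \eqref{eq:geo} with $\lambda=1$. Let $\theta\to0$.
\end{proof}

This proves part (A) of the Main Theorem.

\begin{example}[A Five-Token Model]\label{ex:five}
Let $\Omega=\{1,\dots,5\}$ and $s=\mathbf 1_{\{1,2,3\}}-\frac1{10}$. The fiber is the product of a spherical octant of radius $2/\sqrt{10}$ and a quarter circle of radius $6/\sqrt{10}$. Its largest curvature is $5/2$, so the predicted conjugate distance is $2\pi/\sqrt{10}$. The quarter circle is a geodesic of length $3\pi/\sqrt{10}$ without conjugate points. Moreover $G_f=9/100$ on the whole fiber. Taking $K_{\max}$ over all fibers does not help, since that supremum is infinite.
\end{example}

\section{Vertical Collapse: A Sturmian Comparison for Relative Entropy}

Throughout this section $s$ is bounded. In terms of the velocity, \eqref{eq:geo} reads
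\begin{equation}\label{eq:riccati}
2\dot u=-u^2-\lambda .
\end{equation}

\subsection{The Comparison Inequality}

\begin{theorem}[Entropy Comparison and Fisher Stability]\label{thm:sturm}
Along a vertical geodesic on $[0,\tau]$ with squared speed $a$, the function $W(t)=\exp(-\frac12\KL(f_0\|f_t))$ satisfies $\ddot W+\frac a4W\le0$ almost everywhere on $(0,\tau)$. For $0\le t<\tau$,
\begin{equation}\label{eq:harnack}
\KL(f_0\|f_t)\le-2\log(1-t/\tau),\qquad G_{f_t}\succeq e^{-1}(1-t/\tau)^{2B_{f_0}}G_{f_0}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $C>0$ with $|\lambda|\le C^2/2$. By \eqref{eq:riccati}, $\dot u\le-u^2/4$ whenever $|u|\ge C$. If $u_t<-\max\{C,4/(\tau-t)\}$, then $u$ would reach $-\infty$ before time $\tau$. Together with the time-reversed argument this gives, uniformly in $x$,
\begin{equation}\label{eq:ubound}
-\max\{C,4/(\tau-t)\}\le u_t\le\max\{C,4/t\}.
\end{equation}
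Put $D(t)=\KL(f_0\|f_t)$. For $t\le\tau/2$ we have $1-f_t/f_0\le\log(f_0/f_t)\le C't$, so $0\le D(t)\le C't$. On compact subintervals of $(0,\tau)$ both $u$ and $\dot u$ are uniformly bounded. There $D$ has a Lipschitz derivative $\dot D=-\E_{f_0}u$. Since $\E_{f_0}\lambda=a$,
\[
\ddot D=\tfrac12\bigl(\E_{f_0}u^2+a\bigr)\ge\tfrac12\bigl(\dot D^2+a\bigr).
\]
Thus $\ddot W=(\dot D^2/4-\ddot D/2)W\le-aW/4$. In particular $W$ is concave and positive, with $W(0+)=1$. This gives $W(t)\ge1-t/\tau$, the first bound in \eqref{eq:harnack}.

For the second bound fix $\e\ne0$. The probability density $\nu=(\e\cdot s)^2f_0/(\e^TG_{f_0}\e)$ is at most $B_{f_0}f_0$, and
\[
\rho:=\frac{\e^TG_{f_t}\e}{\e^TG_{f_0}\e}=\E_\nu[f_t/f_0].
\]
The function $h(r)=r-1-\log r$ is convex and nonnegative, and $\E_{f_0}h(f_t/f_0)=D(t)$. Jensen's inequality gives $-1-\log\rho\le h(\rho)\le B_{f_0}D(t)$. Now insert the first bound.
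\end{proof}

\begin{corollary}[A Priori Bound on the Multiplier]\label{cor:apriori}
Consider a vertical geodesic on $[0,1]$, with $|s|\le R$ and $G_{f_0},G_{f_1}\succeq\gamma I$ for some $\gamma>0$. Then $a<\pi^2$, and $\|b\|_\infty$ is bounded in terms of $R$ and $\gamma$ alone.
\end{corollary}

\begin{proof}
Apply \eqref{eq:harnack} from the nearer endpoint to get $G_{f_t}\succeq e^{-1}4^{-R^2/\gamma}\gamma I$. By Lemma~\ref{lem:basic}, $b_t=G_{f_t}^{-1}\E_{f_t}[u_t^2s]$. Finally $|\E_{f_t}[u_t^2s]|\le Ra$, and $a=\mathcal E<\pi^2$.
\end{proof}

\begin{insight}[Why Curvature Drops Out]
The moment constraints bend a geodesic only through the term $b_t\cdot s$. This term has mean zero under every state of the fiber. It therefore disappears both from the comparison of tensions and from the second derivative of the entropy.
\end{insight}

\subsection{The End of a Geodesic}

The determinant of a metric depends on the chart, so we specify one. For finite $\Omega$, complete $1,s_1,\dots,s_d$ to a basis of $\R^\Omega$ by functions $r_1,\dots,r_m$. Define $\xi\in\R^m$ by $\log(f/f_0)-\xi\cdot r\in L$. Because $\mathcal V_f$ is complementary to $L$, the map $f\mapsto\xi$ is a local diffeomorphism on $\F$. It is injective, since $\log(p/q)\in L$ implies $\int(p-q)\log(p/q)\,d\mu=0$. These are the standard \emph{exponential coordinates}, and $g_V$ denotes the Fisher metric of $\F$ in them.

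\begin{theorem}[Curvature-Free Vertical Collapse]\label{thm:end}
Every bounded unit vector $u_0\in\mathcal V_{f_0}$ generates a unit-speed vertical geodesic on a maximal interval $[0,\ell)$, with $0<\ell<\pi$. As $t\uparrow\ell$ we have $\essinf f_t/f_0\to0$. If $\Omega$ is finite, then also $\det g_V(f_t)\to0$.
\end{theorem}

\begin{proof}
Write $f=f_0e^z$, and solve
\[
\dot z=u,\qquad2\dot u=-u^2-\Pi_f(u^2)
\]
in $L^\infty\times L^\infty$ from $(0,u_0)$. The projection $\Pi_f$ makes sense for unnormalized $f$, and the vector field is smooth and bounded on bounded sets. For $\phi\in L$,
\[
\frac{d^2}{dt^2}\int\phi f\,d\mu=\int\phi(\dot u+u^2)f\,d\mu=\frac12\int\phi\,\bigl(u^2-\Pi_f(u^2)\bigr)f\,d\mu=0 .
\]
The first derivative vanishes at $t=0$, so the solution stays in $\F$. By \eqref{eq:riccati} it is a vertical geodesic on compact subintervals of its maximal interval $(-\ell',\ell)$. Theorem~\ref{thm:nofocus} gives $\ell+\ell'\le\pi$, so $\ell<\pi$.

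Suppose that $f_{t_n}\ge cf_0$ for some $c>0$ and $t_n\uparrow\ell$. Since $\|\dot G\|\le\|s\|_\infty^2$, the matrix $G_{f_t}$ has a limit at $\ell$, and this limit dominates $cG_{f_0}$. Hence $\lambda=\Pi_f(u^2)$ is bounded on $[0,\ell)$. The ratio $Y=\psi/\psi_0$ solves \eqref{eq:geo} with bounded initial data, so $Y$ and $\dot Y$ are uniformly bounded. From $Y_{t_n}\ge\sqrt c$ we get $Y\ge\sqrt c/2$ near $\ell$. Then $z=2\log Y$ and $u=2\dot Y/Y$ stay bounded, and the solution extends past $\ell$. This contradiction proves $\essinf f_t/f_0\to0$. By \eqref{eq:ubound}, no vertical geodesic continues the curve past $\ell$.

Let $\Omega$ be finite. The vector $\partial_{\xi_i}\log f$ is vertical and congruent to $r_i$ modulo $L$, so it equals $r_i-\Pi_fr_i$. Hence
\[
\zeta^Tg_V\zeta=\min_{\phi\in L}\E_f(\zeta\cdot r-\phi)^2 ,
\]
and the eigenvalues of $g_V$ are bounded on $\F$. The curve has finite length, so $f_t$ converges, and $f_t(x)\to0$ for some $x$. The indicator $\mathbf 1_x$ is not in $L$, because its mean is not constant. Thus $\mathbf 1_x=\zeta\cdot r-\phi$ with $\zeta\neq0$ and $\phi\in L$, and $\zeta^Tg_V\zeta\le\Prob_{f_t}(x)\to0$.
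\end{proof}

This proves part (B). Example~\ref{ex:five} shows that the collapse of $g_V$ need not affect $G_f$.

\section{Mathematical Theory of the Critical Tension ($\Tc$)}

\subsection{Which Fibers Can Collapse}

\begin{lemma}[Convex Criterion for Collapse]\label{lem:criterion}
Let $s$ be bounded. Then $\F$ is collapsible if and only if $0$ is a convex combination of at most $d$ points of $S$.
\end{lemma}

\begin{proof}
Suppose $\E_{q_n}(\e_n\cdot s)^2\to0$ with $q_n\in\F$ and $|\e_n|=1$. Along a subsequence $\e_n\to\e$, and the laws of $s$ converge weakly on the compact set $S$. The limit has mean $0$ and is carried by $S\cap\e^\perp$. Carath\'eodory's theorem in the $(d-1)$-dimensional space $\e^\perp$ gives the required points.

Conversely, let $0=\sum w_iy_i$ be such a combination. The $y_i$ are linearly dependent and at most $d$ in number, so they lie in $\e^\perp$ for some unit vector $\e$. Let $q^\circ=\sum w_if_0(\cdot\mid|s-y_i|<\delta)$. Its feature mean $\bar m$ satisfies $|\bar m|\le\delta$. With $\varepsilon=\sqrt\delta$, put
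\[
q=(1-\varepsilon)q^\circ+\bigl(\varepsilon-(1-\varepsilon)\bar m^TG_{f_0}^{-1}s\bigr)f_0 .
\]
For small $\delta$ the bracket is at least $\varepsilon/2$. Then $q\in\F$, and $\E_q(\e\cdot s)^2\le\delta^2+\varepsilon\|s\|_\infty^2\to0$.
\end{proof}

Fenchel's refinement of Carath\'eodory's theorem \cite{Eggleston} says that $d$ points suffice for every point in the convex hull of a compact connected subset of $\R^d$. So every fiber is collapsible when $S$ is compact and connected. When $S$ is finite, collapsible fibers lie over a Lebesgue-null set of feature means.

\subsection{The Exact Threshold}

For a collapsible fiber define the static quantity
\[
A_*=\lim_{\varepsilon\downarrow0}\ \sup\{A(f_0,q):q\in\F,\ \lambda_{\min}(G_q)\le\varepsilon\}.
\]

\begin{theorem}[The Critical Tension]\label{thm:crit}
If $\F$ is collapsible, then
\begin{equation}\label{eq:crit}
4\arccos^2A_*\le\Tc\le\pi^2(1-A_*),\qquad A_*^2\le\sup_{|\e|=1}\Prob_{f_0}(\e\cdot s=0).
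\end{equation}
In particular $\Tc=\pi^2$ when the law of $s$ gives no mass to any hyperplane through $0$.
\end{theorem}

\begin{proof}
If $\Lambda(T)=\infty$, there are $q_n\in\F$ with $\lambda_{\min}(G_{q_n})\to0$ and $\dist(f_0,q_n)^2\le T$. Then $\limsup A(f_0,q_n)\le A_*$, and \eqref{eq:pi} gives $T\ge4\arccos^2A_*$.

Now choose $q_n\in\F$ and unit vectors $\e_n\to\e$ with $\E_{q_n}(\e_n\cdot s)^2\to0$ and $A(f_0,q_n)\to A_*$. By \eqref{eq:pi}, $\Lambda(T)=\infty$ for every $T>\pi^2(1-A_*)$. For $\delta>0$, Cauchy--Schwarz on two complementary sets gives
\[
A(f_0,q_n)\le\Prob_{f_0}(|\e_n\cdot s|\le\delta)^{1/2}+\Prob_{q_n}(|\e_n\cdot s|>\delta)^{1/2}.
\]
The second term tends to $0$ by Chebyshev's inequality. The reverse Fatou lemma then gives $A_*^2\le\Prob_{f_0}(|\e\cdot s|\le\delta)$. Let $\delta\to0$.
\end{proof}

Lemma~\ref{lem:criterion} and Theorem~\ref{thm:crit} prove part (C). In general the two bounds on $\Tc$ differ by a factor of at most $\pi^2/8<1.234$. Neither can be improved as a function of $A_*$.

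\begin{example}[Both Bounds Are Attained]
Let $\Omega=[-1,1]\cup\{*\}$. Let $f_0$ put mass $\alpha\in(0,1)$ on $*$ and be uniform elsewhere. Put $s_1(x)=x$ and $s_1(*)=0$.
\begin{itemize}
\item Use the single feature $s_1$. Increasing the mass of $*$ towards $1$ traces a vertical great circle along which $G_f\to0$. With \eqref{eq:crit}, this gives $A_*=\sqrt\alpha$ and $\Tc=4\arccos^2A_*$.
\item Add the feature $s_2=\mathbf 1_*-\alpha$. The mass of $*$ is now fixed, and $G_f=\operatorname{diag}(\E_fs_1^2,\alpha(1-\alpha))$. The tension of a path is $1-\alpha$ times that of its conditional path on $[-1,1]$. Theorem~\ref{thm:crit}, applied on $[-1,1]$, gives $A_*=\alpha$ and $\Tc=\pi^2(1-A_*)$.
\end{itemize}
Letting $\alpha\to1$ in the second case shows that the factor $\pi^2/8$ is optimal.
\end{example}

\subsection{The Universal Exponent}

Say that $p\in\mathcal M$ has \emph{marginals bounded by $M$} if, for every unit vector $\e$, the variable $\e\cdot s$ has under $p$ a Lebesgue density at most $M$. The next proof is the Cauchy--Schwarz argument familiar from Carlson's inequality.

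\begin{lemma}[Affinity Controls the Inverse Fisher Matrix]\label{lem:carlson}
If $p$ has marginals bounded by $M$, then $\|G_q^{-1}\|\le4\pi^2M^2A(p,q)^{-4}$ for every $q\in\mathcal M$.
\end{lemma}

\begin{proof}
Let $\e$ be a unit eigenvector for $\sigma^2=\lambda_{\min}(G_q)$, and put $w=1+\sigma^{-2}(\e\cdot(s-\E_qs))^2$. Then
\[
A(p,q)^2\le\E_q[w]\,\E_p[1/w]\le2M\int_\R\frac{dy}{1+y^2/\sigma^2}=2\pi M\sigma.\qedhere
\]
\end{proof}

\begin{theorem}[Fourth-Order Blow-Up]\label{thm:exponent}
If $f_0$ has marginals bounded by $M$, then for $0\le T<\pi^2$,
\begin{equation}\label{eq:upper}
\Lambda(T)\le\frac{4\pi^2M^2}{\cos^4(\sqrt T/2)}\le\frac{64\pi^{10}M^2}{(\pi^2-T)^4}.
\end{equation}
If the law of $s$ under $f_0$ dominates a positive multiple of Lebesgue measure near $0$, then $\Lambda(T)\ge c(\pi^2-T)^{-4}$ for some $c>0$ and all $T<\pi^2$ close to $\pi^2$.
\end{theorem}

\begin{proof}
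If $\dist(f_0,q)^2\le T$, then $A(f_0,q)\ge\cos(\sqrt T/2)$ by \eqref{eq:pi}. Apply Lemma~\ref{lem:carlson} and the inequalities $\cos(\sqrt T/2)\ge1-\sqrt T/\pi\ge(\pi^2-T)/(2\pi^2)$.

For the lower bound, suppose that the law $P$ of $s$ dominates $c_0$ times Lebesgue measure on $[-r,r]^d$. For $\delta<\min\{r,1/2\}$ let $Q=[-\delta,\delta]\times[-r,r]^{d-1}$. The uniform law on $Q$ has a density $g\le(c_0|Q|)^{-1}$ with respect to $P$, so $\int\sqrt g\,dP\ge(c_0|Q|)^{1/2}$. The state
\[
q=\bigl((1-\delta^2)g(s)+\delta^2\bigr)f_0
\]
lies in $\F$. It satisfies $A(f_0,q)\ge c_1\sqrt\delta$ and $\E_qs_1^2\le C_1\delta^2$, with positive constants independent of $\delta$. Choose $\delta$ so that $T=\pi^2(1-c_1\sqrt\delta)$. By \eqref{eq:pi},
\[
\Lambda(T)\ge\frac1{C_1\delta^2}=\frac{(\pi^2c_1)^4}{C_1(\pi^2-T)^4}.\qedhere
\]
\end{proof}

The states built here and in Lemma~\ref{lem:criterion} have bounded $\log(q/f_0)$. They and their mixture paths therefore lie in the Orlicz chart at $f_0$. The value $\pi^2$ and the exponent in these cases do not depend on our having allowed all positive densities.

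\begin{example}[Gaussian Features and the Exact Constant]
Let $s$ be standard Gaussian under $f_0$, so that $M=(2\pi)^{-1/2}$. Take $q_\delta\propto(\delta^2+s_1^2)^{-2}f_0$. Each point of the great circle from $f_0$ to $q_\delta$ is $f_0$ times a bounded even function of $s$. The circle is therefore vertical, and $\dist(f_0,q_\delta)=2\arccos A(f_0,q_\delta)$. The substitution $s_1=\delta y$ and dominated convergence give, as $\delta\to0$,
\[
\E_{f_0}\frac1{\delta^2+s_1^2}\sim\frac{\pi M}\delta,\qquad
\E_{f_0}\frac1{(\delta^2+s_1^2)^2}\sim\frac{\pi M}{2\delta^3},\qquad
\E_{f_0}\frac{s_1^2}{(\delta^2+s_1^2)^2}\sim\frac{\pi M}{2\delta}.
\]
Hence $A(f_0,q_\delta)^2\sim2\pi M\delta$ and $\E_{q_\delta}s_1^2\sim\delta^2$. The affinity is continuous in $\delta$, so the first bound in \eqref{eq:upper} is asymptotically attained. For every $d$,
\[
\Lambda(T)\sim\frac{2\pi}{\cos^4(\sqrt T/2)}\sim\frac{512\,\pi^5}{(\pi^2-T)^4}\qquad(T\uparrow\pi^2).
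\]
\end{example}

This proves part (D) and completes the Main Theorem.

\subsection{What the Maximal Sectional Curvature Measures}

For bounded $u\in\mathcal V_f$, the curve $2\sqrt{f(1+tu)}$ has acceleration $-\frac12u^2\sqrt f$ at $t=0$. The second fundamental form of the fiber is therefore $(u,w)\mapsto-\frac12\sqrt f\,\Pi_f(uw)$. For bounded orthonormal $u,w\in\mathcal V_f$, the Gauss equation gives the sectional curvature
\begin{equation}\label{eq:gauss}
K_f(u,w)=\tfrac14\Bigl(1+\E_f[u^2s]^TG_f^{-1}\E_f[w^2s]-\E_f[uws]^TG_f^{-1}\E_f[uws]\Bigr).
\end{equation}

\begin{theorem}[Bounded Curvature Excludes Collapse]\label{thm:curv}
Let $\mu$ be nonatomic. Then $\sup_{u,w}K_f(u,w)=\frac14(1+B_f)$ for every $f\in\F$. Consequently, the curvature is bounded above on $\F$ if and only if $s$ is bounded and $\F$ is not collapsible.
\end{theorem}

\begin{proof}
The vectors $\E_f[u^2s]$ and $\E_f[w^2s]$ are averages of points of $S$. So \eqref{eq:gauss} is at most $\frac14(1+B_f)$.

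Conversely, fix $y\in S$ and split $\{|s-y|<\delta\}$ into two sets of positive measure. The bounded functions supported on either set form an infinite-dimensional space, which contains a unit vector of $\mathcal V_f$. For these two vectors $uw=0$, and both averages lie within $\delta$ of $y$. As $\delta\to0$, their curvature tends to $\frac14(1+y^TG_f^{-1}y)$.

If $s$ is unbounded, then $B_f=\infty$. If $s$ is bounded, the last claim follows from
\[
\lambda_{\min}(G_{f_0})\|G_f^{-1}\|\le\E_{f_0}[s^TG_f^{-1}s]\le B_f\le\|s\|_\infty^2\|G_f^{-1}\|.\qedhere
\]
\end{proof}

\begin{insight}[The Curvature Hypothesis Must Be Removed]
On a nonatomic sample space, the hypothesis $K_{\max}<\infty$ keeps $G_f^{-1}$ bounded on the fiber. Any theorem that produces Fisher collapse there has to work without it.
\end{insight}

\section{Infinite-Dimensional Fibers: Existence of Geodesics and a Critical Dimension}

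Theorem~\ref{thm:nofocus} shows that at most one geodesic joins two states. We now ask when there is one. Throughout this section $s$ is bounded and geodesics are parametrized by $[0,1]$.

\subsection{Auxiliary Lemmas}

\begin{lemma}[Finite Sample Spaces]\label{lem:finite}
If $\Omega$ is finite, the Riemannian exponential map at any $p\in\F$ is a diffeomorphism from its domain onto $\F$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:nofocus} it is an injective local diffeomorphism. Since $\F$ is connected, it suffices to show that its image is closed. Let $q_n=\exp_pv_n\to q\in\F$. We have $\|v_n\|<\pi$, so we may assume $v_n\to v$. By \eqref{eq:harnack}, the corresponding geodesics satisfy $\KL(p\|f^n_t)\le\log4$ for $t\le\frac12$ and $\KL(q_n\|f^n_t)\le\log4$ for $t\ge\frac12$. They therefore stay in one compact subset of $\F$. By continuous dependence on initial data, the geodesic with velocity $v$ stays in that set, exists on $[0,1]$, and ends at $q$.
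\end{proof}

For $\lambda\in L^\infty(0,1)$, denote the first Dirichlet eigenvalue by
\[
\kappa[\lambda]=\min\Bigl\{\int_0^1(4\dot\eta^2-\lambda\eta^2)\,dt:\ \eta\in H_0^1,\ \|\eta\|_2=1\Bigr\}.
\]
It is concave in $\lambda$ and $1$-Lipschitz for the supremum norm. We need three standard Sturm--Liouville facts.

\begin{lemma}[The Scalar Boundary Problem]\label{lem:SL}
Consider $4\ddot Y+\lambda Y=0$ on $[0,1]$, with $\|\lambda\|_\infty\le R$ and nonnegative boundary values. Put $\sigma=Y(0)+Y(1)$.
\begin{enumerate}
\item If $\kappa[\lambda]>0$, there is a unique solution, and it is nonnegative.
\item If $Y\ge0$ is a solution with $\sigma>0$, then $\kappa[\lambda]>0$ and
\[
c_R\,\sigma/\kappa[\lambda]\le\|Y\|_2\le\|Y\|_\infty\le C_R\,\sigma/\kappa[\lambda],
\]
where $c_R,C_R>0$ depend only on $R$.
\item If $\lambda_n\to\lambda$ weak-$*$ in $L^\infty$, then $\kappa[\lambda_n]\to\kappa[\lambda]$. If also $\kappa[\lambda]>0$ and the boundary values converge, the solutions converge uniformly.
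\end{enumerate}
\end{lemma}

\begin{proof}
(1) Solvability is the Fredholm alternative. Testing the equation with the negative part of $Y$ shows that this part is zero.

(2) Let $\varphi$ be the positive first eigenfunction with $\|\varphi\|_2=1$. Since $|\kappa|\le4\pi^2+R$, Gronwall's inequality bounds $\dot\varphi(0)$ and $-\dot\varphi(1)$ below by a positive constant depending on $R$. Two integrations by parts give
\[
\kappa\int_0^1Y\varphi\,dt=4\bigl(Y(0)\dot\varphi(0)-Y(1)\dot\varphi(1)\bigr).
\]
This proves $\kappa>0$ and the lower bound. Next write $Y=l+\eta$, with $l$ affine and $\eta\in H^1_0$. Then $-4\ddot\eta-\lambda\eta=\lambda l$, so $\|\eta\|_2\le R\sigma/\kappa$. Also $\|\eta\|_\infty\le\|\ddot\eta\|_2\le R\|Y\|_2/4$. Together with $\kappa\le4\pi^2+R$, these give the upper bound.

(3) The embedding $H^1\subset C[0,1]$ is compact, so $\int\lambda_n\eta_n^2\to\int\lambda\eta^2$ whenever $\eta_n\rightharpoonup\eta$ in $H^1$. Weak lower semicontinuity of $\int\dot\eta^2$ then gives convergence of the minima. By (1) and (2) the solutions are bounded in $W^{2,\infty}$. Every uniform limit solves the limiting problem, which has only one solution.
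\end{proof}

\subsection{The Existence Theorem}

\begin{theorem}[Geodesic Connection]\label{thm:exist}
Suppose that $\E_{f_0}[h(s)^{-2}]=\infty$ for every affine function $h$ with $\min_Sh=0$. Then every $f_1\in\F$ is joined to $f_0$ by exactly one vertical geodesic.
\end{theorem}

\begin{proof}
Put $r=f_1/(f_0+f_1)$. Let $\nu$ be the image of $(f_0+f_1)\mu$ under $(s,r):\Omega\to S\times(0,1)$. The Richter--Tchakaloff theorem \cite{Schmudgen} states that, for finitely many integrable functions, a finite measure can be replaced by a finitely supported positive measure on the same set with the same integrals. So for $n\ge3$ there is a finitely supported $\nu_n$ on $S\times(0,1)$ that agrees with $\nu$ on polynomials in $(y,r)$ of degree at most $n$. By the Weierstrass theorem, $\nu_n\to\nu$ weakly on $S\times[0,1]$.

Regard the support of $\nu_n$ as a sample space with measure $\nu_n$ and feature $y$. The densities $1-r$ and $r$ have mean zero, and their Fisher matrices are $G_{f_0}$ and $G_{f_1}$. Lemma~\ref{lem:finite} joins them by a geodesic. Its multipliers $(a^n,b^n)$ are bounded uniformly in $n$ by Corollary~\ref{cor:apriori}. Pass to a subsequence along which they converge weak-$*$ to $(a,b)$. By Lemma~\ref{lem:SL}(3), the equi-Lipschitz functions $\kappa_n(y)=\kappa[a^n+b^n\cdot y]$ converge locally uniformly to the concave function $\kappa(y)=\kappa[a+b\cdot y]$.

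The root $Y_n(t;y,r)$ of the $n$th geodesic is a positive solution with boundary values $\sqrt{1-r}$ and $\sqrt r$, whose sum is at least $1$. By Lemma~\ref{lem:SL}(2), $\kappa_n>0$ on the support of $\nu_n$, and
\[
1=\int\|Y_n\|_2^2\,d\nu_n\ge c^2\int\kappa_n^{-2}\,d\nu_n
\]
with $c>0$ independent of $n$. Passing to the limit gives $\int(\kappa_++\varepsilon)^{-2}d\nu\le c^{-2}$ for each $\varepsilon>0$. Hence $\kappa>0$ $\nu$-almost everywhere, $\kappa\ge0$ on $S$, and $\E_{f_0}[\kappa(s)^{-2}]<\infty$.

Suppose that $\kappa(y_0)=0$ for some $y_0\in S$. Concavity provides an affine $h\ge\kappa$ with $h(y_0)=0$. Then $\min_Sh=0$ and $\E_{f_0}[h(s)^{-2}]<\infty$, contrary to the hypothesis. Thus $\min_S\kappa>0$.

For large $n$ the solution $Y_n$ is therefore defined for all $(y,r)\in S\times[0,1]$. Apply Lemma~\ref{lem:SL}(3) along convergent sequences $(y_n,r_n)$. It shows that $Y_n$ converges uniformly in $(t,y,r)$ to the continuous solution $Y$ with multiplier $a+b\cdot y$. The constraints pass to the limit: $\int Y_t^2\,d\nu=1$ and $\int yY_t^2\,d\nu=0$. Also $\dot Y$ is bounded, and $Y>0$ for $0<r<1$ by the argument of Lemma~\ref{lem:basic}. So $\psi_t=\sqrt{f_0+f_1}\,Y(t;s,r)$ defines the required geodesic. Uniqueness is Theorem~\ref{thm:nofocus}.
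\end{proof}

\subsection{The Critical Dimension}

\begin{theorem}[Failure of Connection from Dimension Four]\label{thm:dimension}
Let $\mu$ be the uniform probability on the open unit ball of $\R^d$, and let $s(x)=x$. Every two states of $\F$ with bounded logarithms are joined by a vertical geodesic if and only if $d\le3$.
\end{theorem}

\begin{proof}
The coordinate $x_1$ has density proportional to $(1-y^2)^{(d-1)/2}$. Hence $(1\pm x_1)^{-2}$ is integrable exactly when $d\ge4$. For $d\le3$, rotational symmetry verifies the hypothesis of Theorem~\ref{thm:exist}. Now let $d\ge4$.

\emph{Step 1: a geodesic on a thin slab.} Take the uniform probability on $(-1,1)$ with feature $y$. Start the geodesic of Theorem~\ref{thm:end} at the constant density, in the direction $P_2+P_3$, where $P_k$ are the Legendre polynomials. This direction is vertical, and
\[
\int_{-1}^1y(P_2+P_3)^2dy=\frac65\int_{-1}^1P_3^2\,dy>0 .
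\]
Stop the geodesic early and rescale time. By Lemma~\ref{lem:basic} we obtain a geodesic $\gamma_t(y)$ on $[0,1]$, with bounded logarithm, whose multiplier $a+\beta_ty$ satisfies $\min_t\beta_t>0$.

Choose $\rho\in(0,1)$ so small that
\begin{equation}\label{eq:negative}
\kappa[a+\beta/\rho]<0 .
\end{equation}
Let $w(x_1)$ be the bounded density on the ball under which $x_1$ is uniform on $(-\rho,\rho)$. Then $g_t=w\,\gamma_t(x_1/\rho)$ is a vertical geodesic on the sample space $\{|x_1|<\rho\}$, with multiplier $a+\beta_tx_1/\rho$. The means of $x_2,\dots,x_d$ vanish by symmetry. Extend $g_t$ by zero outside the slab.

\emph{Step 2: positive endpoints.} The states $p_n=(1-\frac1n)g_0+\frac1n$ and $q_n=(1-\frac1n)g_1+\frac1n$ lie in $\F$ and have bounded logarithms. Suppose that for infinitely many $n$ they are joined by a geodesic $f^n$. By uniqueness, $f^n$ is invariant under $x_i\mapsto-x_i$ for $i\ge2$. Its multiplier $-4\ddot\psi/\psi$ therefore has the form $a^n+\beta^n_tx_1$. Corollary~\ref{cor:apriori} bounds these coefficients uniformly in $n$.

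The concave function $\kappa_n(y)=\kappa[a^n+\beta^ny]$ is nonnegative on $[-1,1]$ by Lemma~\ref{lem:SL}(2). Also $\kappa_n(0)=4\pi^2-a^n>3\pi^2$. Concavity and Lemma~\ref{lem:SL}(2) now give
\begin{equation}\label{eq:dominate}
\kappa_n(y)\ge3\pi^2(1-|y|)\quad(|y|\le1),\qquad f^n_t(x)\le C(1-|x_1|)^{-2},
\end{equation}
with $C$ independent of $n$. The last bound is integrable because $d\ge4$.

\emph{Step 3: the limit.} Along a subsequence, $(a^n,\beta^n)$ converges weak-$*$ to some $(a^\infty,\beta^\infty)$. The first bound in \eqref{eq:dominate} persists in the limit. By Lemma~\ref{lem:SL}, $\sqrt{f^n}$ converges pointwise to the solution with multiplier $a^\infty+\beta^\infty x_1$ and boundary values $\sqrt{g_0}$ and $\sqrt{g_1}$. This solution is positive on the slab and zero outside it. By dominated convergence its square satisfies the mass and mean constraints. That square is thus a vertical geodesic on the slab from $g_0$ to $g_1$, and it equals $g$ by uniqueness.

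It follows that $a^\infty=a$ and $\beta^\infty=\beta/\rho$. The limit of \eqref{eq:dominate} at $y=1$ gives $\kappa[a+\beta/\rho]\ge0$, contradicting \eqref{eq:negative}. So for all large $n$, no vertical geodesic joins $p_n$ to $q_n$.
\end{proof}

\section{Consequences for Gauge Symmetry Breaking}

As computed in \cite{CNTY}, appending the feature $s_{d+1}=X^\perp/\|X^\perp\|$ replaces $G_f$ by $\tilde G_f=G_f\oplus1$. This follows from orthogonality and normalization whenever $X^\perp\ne0$. It also shows that the new feature cannot repair a collapse, because $\|\tilde G_f^{-1}\|=\max\{1,\|G_f^{-1}\|\}$. The break has to be made before the singularity, and our results say how late it can safely be made.

\begin{corollary}[The Safe Window for a Break]
Let $f_0$ have marginals bounded by $M$. Let a vertical path on $[0,\pi/\varepsilon]$ have velocity $X^\perp(t)$, with $\varepsilon\le\|X^\perp(t)\|<\infty$ for all $t$. For each $T\in(0,\pi^2)$, the normalized tension reaches $T$ at a time $t_*\le\sqrt T/\varepsilon$. A break at $t_*$ raises the G-entropy by exactly one, and
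\[
\|\tilde G_f^{-1}\|\le\max\Bigl\{1,\ \frac{4\pi^2M^2}{\cos^4(\sqrt T/2)}\Bigr\}.
\]
If $\F$ is collapsible, no finite bound holds over all vertical paths from $f_0$ with $\mathcal E\le\pi^2$.
\end{corollary}

\begin{proof}
The function $t\mathcal T(t)$ is continuous, vanishes at $0$, and is at least $\varepsilon^2t^2$. This gives $t_*$, and \eqref{eq:upper} gives the bound. By Theorem~\ref{thm:pi}, every state of $\F$ is reachable with $\mathcal E<\pi^2$.
\end{proof}

\begin{corollary}[No Collapse in a Fixed Regular Environment]
Let the environment $p\in\mathcal M$ have marginals bounded by $M$. Along any evolution in $\mathcal M$, vertical or not, with $\KL(f_t\|p)\le\KL(f_0\|p)<\infty$,
\[
\|G_{f_t}^{-1}\|\le4\pi^2M^2e^{2\KL(f_0\|p)}\qquad\text{for all }t .
\]
\end{corollary}

\begin{proof}
Jensen's inequality gives $A(p,f)^2\ge e^{-\KL(f\|p)}$. Apply Lemma~\ref{lem:carlson}.
\end{proof}

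\section{Future Directions: Atoms, Constants and Connection}

\begin{openquestion}[The Threshold for Discrete Features]
When hyperplanes carry mass, Theorem~\ref{thm:crit} determines $\Tc$ only within the factor $\pi^2/8$, and $A_*$ alone cannot determine it. Is there an exact static formula?
\end{openquestion}

\begin{openquestion}[The Leading Constant]
Does $(\pi^2-T)^4\Lambda(T)$ converge whenever the features have a log-concave density, and what is the limit?
\end{openquestion}

\begin{openquestion}[A Criterion for Geodesic Connection]
Theorem~\ref{thm:dimension} shows that the condition of Theorem~\ref{thm:exist} gives the exact range of dimensions for the ball. What is the necessary and sufficient condition for a general bounded feature map?
\end{openquestion}

\end{document}
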